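# Almost sure constraints under non-nested information: when does a convergent discretization exist?

Claude

*Autonomous unpublished manuscript*

We study stochastic optimization problems in which two decisions, taken in a finite set, are coupled by a constraint that must hold almost surely. One decision is a function of a Gaussian variable $x$, and the other is a function of $x+w$. When $w$ takes the three values $0,\theta,1$ with $\theta$ irrational, we determine exactly which functions of $\theta$ and of one threshold occur as optimal values. Some are not Borel. For these, no scheme made of Borel operations converges at all parameter values, whatever the number of nested limits. For noise laws made of finitely many atoms and a density, we deduce a dichotomy. If the atoms lie in an arithmetic progression, two nested limits always suffice. Otherwise there is a family of problems on which every such scheme fails. For computable schemes, a similar obstruction holds with linear constraints, when observations are planar and controls need not be integrable.

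*Key words:* stochastic programming; measurability constraints; discretization; analytic sets

*MSC2020 Subject Classification:* 90C15, 49M25, 03E15

---

## 1. Introduction

On a probability space $(\Omega,\mathcal A,\mathbb P)$, consider a standard Gaussian variable $x$, an independent real variable $w$ with law $\nu$, and $y:=x+w$. Let $\xi$ be a Borel function of $(x,w)$ with values in a finite set $\Xi$. A *table* is a finite set $U$ together with a map $j:U\times U\times\Xi\to\mathbb Q\cup\{+\infty\}$. The problem under study is

$$V(j,\xi):=\inf_{u,v}\ \mathbb E\big[j(u,v,\xi)\big],\tag{1a}$$

$$\text{subject to}\quad u\text{ is }\sigma(x)\text{-measurable},\qquad v\text{ is }\sigma(y)\text{-measurable}.\tag{1b}$$

The infinite entries of $j$ express an almost sure constraint. The problem is *feasible* if $V(j,\xi)<+\infty$.

REMARK 1.1 *Problem (1) is a two-stage problem in which the decision maker sees the current state and forgets the previous one. The decisions have no effect on the observations.*

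Two neighbouring situations are easy.

- *The table is finite.* The argument of Carpentier, Chancelier and De Lara [5] applies. Noise and information can be discretized simultaneously, and one limit gives $V$.
- *The information is nested.* If $u$ and $v$ are measurable with respect to $\mathcal F\subset\mathcal G$, the value is $\mathbb E\big[\min_u\mathbb E[\min_v\mathbb E[j(u,v,\xi)\mid\mathcal G]\mid\mathcal F]\big]$. By monotone convergence, one may replace $j$ by $j\wedge M$ and take a second limit in $M$.

The comparison made in [5] with the scheme of Barty [1] shows that nesting the limits can rescue a discretization that fails when they are taken together. We ask whether some nesting is enough for problem (1).

We allow a very large class of methods. Consider problems indexed by a real parameter $t$, with values $V(t)$. A *nested scheme* is a family of Borel functions $W_{n_1,\dots,n_k}(t,\eta)\in[-\infty,+\infty]$, where $k$ is any integer and $\eta$ is a uniform random seed. It *converges* if, for every $t$,

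$$V(t)=\lim_{n_1\to\infty}\cdots\lim_{n_k\to\infty}W_{n_1,\dots,n_k}(t,\eta)\tag{2}$$

with probability greater than $1/2$. Adaptive partitions, Monte Carlo sampling, penalties, exact integration and exact solution of finite problems are all permitted. For a problem given by finite data, a *computable scheme* is a computable array of rationals $W_{n_1,\dots,n_k}$.

PROPOSITION 1.1 *If a nested scheme converges, then $\{t: V(t)<+\infty\}$ is a Borel set.*

PROOF. Let $W(t,\eta)$ be the iterated upper limit, which is a Borel function. The set in question equals $\{t:\mathbb P(W(t,\eta)<+\infty)>1/2\}$. □

We need three standard facts from descriptive set theory (see [13]). Let $X$ be a finite product of copies of $\mathbb N$, $\mathbb R$ and $\{0,1\}^{\mathbb N}$, rationals being coded by integers. A subset of $X$ is $\Sigma^1_1$, or *effectively analytic*, if it is the projection of an effectively closed subset of $X\times\mathbb N^{\mathbb N}$. It is *arithmetical* if it is obtained from effectively open sets by complements and finitely many integer quantifiers. We write $\alpha|n$ for the first $n$ terms of a sequence.

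**P₁** The class $\Sigma^1_1$ contains the arithmetical sets. It is closed under finite unions, finite intersections, integer quantifiers and projections.

**P₂** If $S\subset\mathbb N\times\{0,1\}^{\mathbb N}$ is $\Sigma^1_1$, there is a decidable predicate $\Pi$ such that
$$(c,\beta)\in S\iff\exists\alpha\in\mathbb N^{\mathbb N}\ \ \forall n,\ \ \Pi(c,\beta|n,\alpha|n).$$
The same holds, without $\beta$, for subsets of $\mathbb N$.

**P₃** Some $\Sigma^1_1$ subset of $(0,1/2)$ is not Borel. Some $\Sigma^1_1$ subset of $\mathbb N$ is not arithmetical.

In § 2 we characterize the value functions of problem (1) for a noise with three atoms, and deduce that every nested scheme can fail. In § 3 we prove a convergence theorem, which shows that this is the only obstruction among laws made of finitely many atoms and a density. Earlier work is discussed in § 4.

## 2. Counterexample

### 2.1 Formulation and exact value

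Let
$$\Theta:=\{(\theta,t)\in(0,1/2)^2:\ \theta\text{ is irrational}\}.$$
For $(\theta,t)\in\Theta$, let $w$ be uniform on $\{0,\theta,1\}$. The variable $\xi_t$ takes nine values. It tells which of the three atoms has been drawn, and whether $x<0$, $0\le x<t$ or $x\ge t$. We denote by $V_j(\theta,t)$ the value of problem (1).

THEOREM 2.1 *For a function $\varphi:\Theta\to[0,1)\cup\{+\infty\}$, the following statements are equivalent.*

*(i) There is a table $j$ such that $V_j=\varphi$ on $\Theta$.*

*(ii) The set $\{(\theta,t,q)\in\Theta\times\mathbb Q:\ \varphi(\theta,t)<q\}$ is $\Sigma^1_1$.*

*When they hold, $j$ can be chosen with entries in $\{0,1,+\infty\}$.*

The range $[0,1)$ is only a normalization, since the finite entries of any table can be moved into it by an increasing affine map.

We first turn feasible policies into arrays of functions on the circle (§ 2.2). We then show that such arrays can be forced to execute a program (§ 2.3), and we write the program (§ 2.4).

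### 2.2 Policies and arrays

Identify $\mathbb T=\mathbb R/\mathbb Z$ with $[0,1)$. Write $\{z\}$ for the fractional part of $z$ and $\|z\|$ for its distance to $\mathbb Z$. Set
$$I:=[0,\theta),\qquad J:=[0,t).$$
Subsets of $\mathbb T$ are Borel, and are taken modulo Lebesgue null sets. The law $\mu$ of $\{x\}$ has a positive computable density.

A *rule* consists of a finite alphabet $A$, a set $\Lambda\subset A^4$, four subsets $A_{0,0},A_{0,1},A_{1,0},A_{1,1}$ of $A$, and a map $g:A\to\{0,1\}$. An *array* obeying the rule is a sequence of Borel maps $f_n:\mathbb T\to A$ such that, for all $n\ge0$ and almost all $s$,

$$\big(f_n(s-\theta),\,f_n(s),\,f_n(s+\theta),\,f_{n+1}(s)\big)\in\Lambda,\tag{3a}$$

$$f_0(s)\in A_{\mathbb I_I(s),\,\mathbb I_J(s)}.\tag{3b}$$

Its *output* is the set $C:=\{s: g(f_0(s))=1\}$.

LEMMA 2.1 *For every rule there is a table $j$, with entries in $\{0,1,+\infty\}$, such that for all $(\theta,t)\in\Theta$*
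$$V_j(\theta,t)=\inf\{\mu(C):\ C\text{ is the output of an array obeying the rule}\}.$$

PROOF. Replace each letter $f_n(s)$ by the triple $(f_n(s-\theta),f_n(s),f_n(s+\theta))$. After this change of alphabet, (3a) takes the form

$$\big(f_n(s),f_n(s+\theta)\big)\in H,\qquad\big(f_n(s),f_{n+1}(s)\big)\in K.\tag{4}$$

Here $H$ says that consecutive triples overlap correctly, and $K$ expresses $\Lambda$.

Let $U:=A^2\times\{0,1\}^5$. Write $u=(a,b,p,\ell,e,i,c)$, and use primes for the components of $v$. The table equals $c$ if the requirements below are met, and $+\infty$ otherwise.

- *When $w=0$:* $v=u$, $\ p=\mathbb I_{\{x\ge0\}}$ and $\ell=\mathbb I_{\{0\le x<t\}}$.
- *When $w=\theta$:* $e'=p'(1-p)$. If $p=1$ and $i'=0$, then $(a,a')\in H$. If $p=1$ and $i'=1$, then $(a,b')\in H$.
- *When $w=1$:* $b'=a$, $\ i'=i$ and $c'=c$. If $p=1$, then $(a,a')\in K$. If $p=0$ and $p'=1$, then $i'=e'$, $\ a'\in A_{e',\ell'}$ and $c'=g(a')$.

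These requirements involve $(x,w)$ only through $\xi_t$.

Consider a feasible pair of policies. Given $w$, the law of $x$ is equivalent to Lebesgue measure, so each group of requirements holds for almost every $x\in\mathbb R$. By the first group, the two policies are almost everywhere the same function on $\mathbb R$. We denote its components by $a(\cdot),b(\cdot)$, and so on. In the other two groups, a prime then means evaluation at $x+w$.

Set $f_n(s):=a(n+s)$ for $n\ge0$ and $s\in[0,1)$. The second group gives $e=\mathbb I_{[0,\theta)}$. In the third group, the case $p=0$, $p'=1$ means that $x+1\in[0,1)$. This group therefore gives (3b), the second relation in (4), and
$$b(x)=a(x-1),\qquad i(x)=\mathbb I_I(\{x\}),\qquad c(x)=\mathbb I_C(\{x\}).$$

Now let $x=n+s\ge0$ and $w=\theta$. If $s<1-\theta$, then $i'=0$ and $a'=f_n(s+\theta)$. If $s\ge1-\theta$, then $i'=1$ and $b'=f_n(s+\theta-1)$. In both cases the second group gives the first relation in (4). Thus $(f_n)$ obeys the rule, and the cost is $\mathbb E[c(x)]=\mu(C)$.

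Conversely, given an array, define $a(n+s):=f_n(s)$, let $a$ be constant on $(-\infty,0)$, and define the other components by the formulas above. This is a feasible policy with cost $\mu(C)$. □

### 2.3 Arrays and programs

A local rule can obviously force a set to be null. Thanks to measurability, it can also force a set to be non-null.

LEMMA 2.2 *A set $B\subset\mathbb T$ has positive measure if and only if there is a Borel map $z:\mathbb T\to\{0,1\}$ such that $z(s+\theta)\ne z(s)$ for almost every $s\notin B$.*

PROOF. If $B$ is null, such a map is almost everywhere invariant under the ergodic rotation by $2\theta$. It is then almost everywhere constant, which is a contradiction.

If $B$ has positive measure, the least $k\ge0$ such that $s+k\theta\in B$ is finite for almost every $s$. Take its parity as $z(s)$. □

We call $z$ a *certificate* for $B$.

A *program* is a finite directed graph with an initial vertex and some *marked* edges. It operates on finitely many registers $R_1,R_2,R_3,\dots$, each of which holds a subset of $\mathbb T$. Every edge carries one of the following instructions, where $R$ is a register and $B$ is a Boolean combination of registers:

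- an assignment $R\leftarrow R+\theta$, $\ R\leftarrow R-\theta$ or $R\leftarrow B$;
- a test, either "$B$ is null" or "$B$ is not null".

Initially $R_1=I$, $R_2=J$, $R_3=C$, and the other registers are empty. The set $C$ is *accepted* if there is an infinite path from the initial vertex along which all tests succeed and marked edges occur infinitely often.

LEMMA 2.3 *For every program there is a rule such that, for all $(\theta,t)\in\Theta$, the outputs of its arrays are exactly the accepted sets.*

PROOF. The letter $f_n(s)$ consists of an edge of the graph, one bit per register, two more bits, and three certificate bits. As $s$ varies, the register bits describe the registers before step $n$, and the two further bits describe sets $D_n$ and $E_n$. We impose three families of conditions.

*Path.* The edges in $f_n(s)$ and $f_n(s+\theta)$ coincide. The edge in $f_{n+1}(s)$ starts where the edge in $f_n(s)$ ends.

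*Instructions.* The register bits in $f_{n+1}(s)$ result from the instruction on the edge in $f_n(s)$, a test leaving them unchanged. If that instruction is "$B$ is null", we require $s\notin B$. If it is "$B$ is not null", the first certificate bit must be a certificate for $B$.

*Progress.* The sets $D_n$ and $E_n$ are disjoint, and the other two certificate bits are certificates for them. If the edge at step $n$ is not marked, then
$$D_{n+1}=D_n,\qquad E_{n+1}=E_n+\theta.\tag{5}$$

All these conditions have the form (3a). The sets in (3b) require that the first edge leave the initial vertex and that the registers other than $R_3$ have their initial values. The map $g$ reads the bit of $R_3$.

Consider an array obeying this rule. By ergodicity, the edge in $f_n$ is almost everywhere constant, so the array defines one infinite path. The registers evolve as prescribed, and all tests succeed by Lemma 2.2.

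Suppose that no marked edge occurs from step $n$ on. By (5), $D_n$ is disjoint from $\bigcup_{k\ge0}(E_n+k\theta)$. Since $E_n$ is not null, this union has full measure. Then $D_n$ is null, which contradicts its certificate. Hence the output is accepted.

Conversely, take a path that accepts $C$, and cut it after each marked edge into finite stretches. For a stretch of $L$ edges, choose two arcs $D$ and $E$ of positive length such that $D\cap(E+k\theta)=\emptyset$ for $0\le k<L$. Use the sets $D$ and $E+k\theta$ at the successive steps of that stretch. Lemma 2.2 supplies all the certificates, and we obtain an array with output $C$. □

### 2.4 Proof of Theorem 2.1

**Step 1:** (i) implies (ii).

Let $\chi$ be the indicator of the infinite entries of $j$, and let $j^0$ be $j$ with these entries replaced by $0$. Then $V_j(\theta,t)<q$ if and only if there is a sequence of pairs $(u_n,v_n)$ of step functions, each with finitely many rational breakpoints, such that

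- $\mathbb P\big(u_n(x)\ne u_{n+1}(x)\text{ or }v_n(y)\ne v_{n+1}(y)\big)\le2^{-n}$ for all $n$,
- $\mathbb E[\chi(u_n(x),v_n(y),\xi_t)]\to0$,
- $\limsup_n\mathbb E[j^0(u_n(x),v_n(y),\xi_t)]<q$.

Indeed, any policy can be approximated in probability by such step functions. Conversely, by the Borel–Cantelli lemma, such a sequence is almost surely eventually constant, and its limit is feasible with cost less than $q$.

The probabilities and expectations above are computable functions of $(\theta,t)$ and of the step functions. The three conditions are thus arithmetical, and **P₁** gives (ii).

From now on we assume (ii).

**Step 2:** programs can compute.

Represent an integer $c$ by a register holding $I+c\theta$. The two rotations add and subtract $1$. As $\theta$ is irrational, $(I+c\theta)\,\triangle\, I$ is null if and only if $c=0$. A pair of opposite tests therefore branches according to whether $c=0$.

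Programs thus contain counter machines. By Minsky's theorem [12], they can evaluate any computable function, and in particular they can handle finite lists coded as integers. They can also *guess* an integer, by running an arbitrary number of times through a loop that increments a counter. None of the edges used for these tasks is marked, so an accepting path cannot remain in such a loop.

**Step 3:** programs can read the parameters.

Define $\beta=\beta(\theta,t)\in\{0,1\}^{\mathbb N}$ by
$$\beta_{2k}:=\mathbb I_{\{\|k\theta\|<\theta\}},\qquad\beta_{2k+1}:=\mathbb I_{\{\|k\theta\|<t\}}.$$
We have $\beta_{2k}=1$ exactly when $I\cap(I+k\theta)$ is not null, and $\beta_{2k+1}=1$ exactly when $J\cap(J+k\theta)$ is not null. A program can therefore read $\beta$ term by term, by rotating a copy of $I$ and a copy of $J$.

By equidistribution of $(k\theta)$, the frequency of $1$ is $2\theta$ among the even terms and $2t$ among the odd terms. Hence $(\theta,t)\mapsto\beta(\theta,t)$ is injective on $\Theta$. Its graph is arithmetical.

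**Step 4:** programs can produce a dense set of costs.

For $c\in\mathbb N$, let
$$C_c:=I\,\triangle\,(I+\theta)\,\triangle\cdots\triangle\,(I+(c-1)\theta),\qquad m(\theta,c):=\mu(C_c).$$
These $c$ arcs are the images in $\mathbb T$ of consecutive intervals that partition $[0,c\theta)$. So $C_c=[0,\{c\theta\})$ when $\lfloor c\theta\rfloor$ is even, and $C_c$ is the complementary arc otherwise.

Since $(c\theta)$ is dense modulo $2$, the numbers $m(\theta,c)$ are dense in $[0,1]$. They are computable from $c$ and the irrational $\theta$.

**Step 5:** (ii) implies (i).

By (ii) and **P₁**, the set
$$S:=\big\{(c,\beta):\ \exists(\theta,t)\in\Theta,\ \exists q\in\mathbb Q,\ \ \beta=\beta(\theta,t),\ \ \varphi(\theta,t)<q<m(\theta,c)\big\}$$
is $\Sigma^1_1$. Let $\Pi$ be given by **P₂**, and consider the following program.

1. Guess $c$, building $C_c$ in the same loop.
2. Test that $R_3\,\triangle\,C_c$ is null.
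3. For $n=0,1,2,\dots$, evaluate $\Pi(c,\beta|n,\alpha|n)$. If it is false, go to a vertex with no outgoing edge. If it is true, read the next term of $\beta$, guess the next term of $\alpha$, and pass through a marked edge.

This program does not depend on $(\theta,t)$. It accepts exactly the sets $C_c$ such that $(c,\beta(\theta,t))\in S$. By the injectivity in Step 3, this condition means $m(\theta,c)>\varphi(\theta,t)$. Lemmas 2.3 and 2.1 now give a table with entries in $\{0,1,+\infty\}$ such that
$$V_j(\theta,t)=\inf\{m(\theta,c):\ c\in\mathbb N,\ m(\theta,c)>\varphi(\theta,t)\}.$$
If $\varphi(\theta,t)<1$, the infimum equals $\varphi(\theta,t)$ by Step 4. If $\varphi(\theta,t)=+\infty$, the set is empty and the infimum is $+\infty$. □

### 2.5 Why does every scheme fail?

COROLLARY 2.1 *In the setting of § 2.1, the following statements hold.*

*(a) There is a table such that, for every irrational $\theta\in(0,1/2)$, the set of $t$ for which the problem is feasible is not Borel. No nested scheme converges to $t\mapsto V_j(\theta,t)$.*

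*(b) There is a table whose optimal value is a finite constant on $\Theta$ that is not the iterated limit of any computable scheme. This applies, for instance, to the single problem with $\theta=\sqrt2-1$ and $t=1/4$.*

*(c) There is a table with entries in $\{0,1\}$ and optimal value $0$ on $\Theta$ such that, for every irrational $\theta\in(0,1/2)$, the set of $t$ for which the infimum is attained is not Borel.*

PROOF. (a) Let $S_0\subset(0,1/2)$ be $\Sigma^1_1$ and not Borel. Apply Theorem 2.1 to the function equal to $0$ for $t\in S_0$ and to $+\infty$ elsewhere. Conclude by Proposition 1.1.

(b) Let $N_0\subset\mathbb N$ be $\Sigma^1_1$ and not arithmetical, and set $\lambda:=\sum_{n\notin N_0}4^{-n-1}$. We have $\lambda<q$ if and only if some finite $F\subset N_0$ satisfies $\frac13-\sum_{n\in F}4^{-n-1}<q$. Theorem 2.1 therefore applies to the constant $\lambda$.

If $\lambda$ were the iterated limit of a computable scheme, the set $\{q\in\mathbb Q:\lambda<q\}$ would be arithmetical. The base $4$ digits of $\lambda$, and hence $N_0$, would be arithmetical too.

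(c) Take the indicator of the infinite entries of the table in (a). Some policy has cost $0$ if and only if $t\in S_0$. It remains to check that the infimum is always $0$.

Follow the first guessing loop of the program for $N$ edges. The construction in Lemma 2.3 applies to this finite stretch, and gives $f_0,\dots,f_{N-1}$ satisfying (3b), and (3a) for $n\le N-2$. Extend the array arbitrarily. The policy built in Lemma 2.1 then meets every requirement for almost all $x<N-1$. Its cost is at most $\mathbb P(x\ge N-1)$, which tends to $0$. □

The proof of (c) shows where the difficulty lies. Measurability forces each stretch of the program to end, but places no bound on its length. A policy that keeps postponing the end can make the probability of a violation arbitrarily small, whether or not a feasible policy exists.

REMARK 2.1 *Feasibility depends only on null sets, and the proof of Lemma 2.1 extracts the array from the requirements at $x\ge-1$. Statement (a) therefore also holds when $x+1$ is exponentially distributed. The first decision maker then observes, equivalently, the variable $e^{-x-1}$, which is uniform on $(0,1)$. The second observes it multiplied by one of three gains. Bounded observations thus do not remove the obstruction.*

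### 2.6 Does convexity help?

For real controls confined to a ball of $L^2$ and subject to linear inequalities, weak compactness shows that the problem is feasible as soon as the expected violation can be made arbitrarily small. Without an integrability requirement, the obstruction returns.

In this subsection only, $x$ is a standard Gaussian vector in $\mathbb R^2$, and $w$ is independent and uniform on $\{(0,0),(1,0),(0,1)\}$. We keep $y=x+w$. The variable $\xi$ records $w$ and the signs of the coordinates of $x$ and $y$. A *linear instance* is given by integer matrices $P(\xi),P'(\xi)$ and integer vectors $b(\xi)$. It is feasible if there are Borel maps $u,v:\mathbb R^2\to\mathbb R^d$, not required to be integrable, such that
$$P(\xi)\,u(x)+P'(\xi)\,v(y)\le b(\xi)\quad\text{almost surely}.\tag{6}$$

THEOREM 2.2 *Every $\Sigma^1_1$ subset of $\mathbb N$ is computably reducible to the set of feasible linear instances. In particular, no scheme computable from the instance has the indicator of feasibility as its iterated limit.*

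PROOF. By **P₂**, it suffices to construct, from a decidable tree $T$ of finite integer sequences, an instance that is feasible if and only if $T$ has an infinite branch. The last assertion then follows from **P₃**.

**Step 1:** a countable linear system.

Consider unknowns $r_{\sigma,k}\in[0,1]$, where $\sigma$ is a finite sequence and $k\in\mathbb N$. Writing $\sigma k$ for concatenation, impose

$$r_{\emptyset,0}=1,\qquad r_{\sigma,k}=r_{\sigma k,0}+r_{\sigma,k+1},\qquad r_{\sigma,0}=0\ \text{ for }\sigma\notin T,\tag{7a}$$

$$\sum_k r_{\sigma,k}<+\infty\quad\text{for every }\sigma.\tag{7b}$$

A solution satisfies $r_{\sigma,0}=\sum_k r_{\sigma k,0}$. Every $\sigma$ with $r_{\sigma,0}>0$ therefore has a child with the same property, which yields an infinite branch of $T$. Conversely, given a branch $\alpha$, set $r_{\alpha|n,k}=1$ for $k\le\alpha_n$, and set all other unknowns to $0$. This solves (7).

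**Step 2:** reduction to a grid.

Require $u=v$ when $w=(0,0)$. The inequalities (6) then split, along the cosets of $\mathbb Z^2$, into identical countable systems indexed by $(i,n)=(\lfloor x_1\rfloor,\lfloor x_2\rfloor)$. The instance is feasible if and only if this countable system is.

By adding coordinates that copy neighbouring values, we can impose any fixed finite list of rational linear inequalities between the variables at $(i-1,n)$, $(i,n)$, $(i+1,n)$ and $(i,n+1)$, for all $i\in\mathbb Z$ and $n\ge0$. The signs in $\xi$ identify row $0$ and column $0$. We can therefore also prescribe an initial row with a distinguished cell.

**Step 3:** a machine that writes (7).

Code the configuration of a deterministic Turing machine at time $n$ by finitely many bits per cell $i$. For each state, include a bit $h$ telling whether the head is on this cell in this state. The new bits of a cell are a Boolean function of the bits of three cells. Impose the inequalities that describe the convex hull of the graph of this function. Binary inputs force the correct binary outputs, so by induction the whole computation is forced.

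Add the following real variables:

- $X_i\in[0,1]$, independent of $n$;
- $\rho_1(n),\rho_2(n),\rho_3(n)\in[0,1]$, independent of $i$;
- $Z(i,n)\ge0$, nonincreasing in $n$.

If an affine form $\psi$ is at most $2$ on these variables, the inequality $\psi\le2(1-h)$ imposes $\psi\le0$ when $h=1$ and nothing when $h=0$. In this way we give the machine special states, with the following effects when the head is on cell $i$.

- *Load $k$:* $\rho_k(n+1)=X_i$. In every other state, $\rho_k(n+1)=\rho_k(n)$.
- *Assert:* $\rho_1=\rho_2+\rho_3$, or $\rho_1=0$, or $\rho_1=1$, with one state for each.
- *Pay:* $Z(i,n+1)\le Z(i,n)-\rho_1(n)$.

Suitable values of $Z$ exist if and only if the total amount paid on each cell is finite.

Assign distinct cells computably to the unknowns $r_{\sigma,k}$ and to the sequences $\sigma$. The machine enumerates the equations (7a), loads their unknowns and asserts them. In between, it pays each $r_{\sigma,k}$ exactly once on the cell of $\sigma$. The resulting instance is feasible if and only if (7) has a solution. □

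## 3. Convergence theorem

We return to problem (1), with scalar observations and a finite control set. The discretization has three ingredients.

- The $\sigma$-fields $\sigma(x)$ and $\sigma(y)$ are replaced by finite $\sigma$-fields $\mathcal F_n$ and $\mathcal G_n$. The corresponding optimal value is denoted by $V_n$.
- The variable $\xi$ is replaced by a $\Xi$-valued variable $\xi_n$.
- The table $j$ is replaced by the finite table $j\wedge M$.

As in [5], $\mathcal F_n$ *converges strongly* to $\mathcal F$ if $\mathbb E[f\mid\mathcal F_n]\to\mathbb E[f\mid\mathcal F]$ in $L^1$ for every integrable $f$.

THEOREM 3.1 *Suppose that:*

**H₁** *$\mathcal F_n\subset\sigma(x)$ and $\mathcal G_n\subset\sigma(y)$ converge strongly to $\sigma(x)$ and $\sigma(y)$;*

**H₂** *$\mathbb P(\xi_n\ne\xi)\to0$;*

**H₃** *$\nu$ is the sum of a measure carried by an arithmetic progression and of an absolutely continuous measure, either of which may vanish.*

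*Then, for every table $j$,*
$$V(j,\xi)=\lim_{M\to+\infty}\ \lim_{n\to+\infty}V_n(j\wedge M,\xi_n).\tag{8}$$

PROOF. Adding a constant, we may assume that $j\ge0$.

**Step 1:** $V_n(g,\xi_n)\to V(g,\xi)$ for every finite table $g$.

Replacing $\xi$ by $\xi_n$ changes the cost of any policy by at most $2\max|g|\ \mathbb P(\xi_n\ne\xi)$. The inclusions in **H₁** then give $\liminf V_n(g,\xi_n)\ge V(g,\xi)$.

Given a $\sigma(x)$-measurable $u$, let $u_n$ maximize $a\mapsto\mathbb P(u=a\mid\mathcal F_n)$. These conditional probabilities converge to $\mathbb I_{\{u=a\}}$ in $L^1$, so $\mathbb P(u_n\ne u)\to0$. The same holds for $v$. Hence $\limsup V_n(g,\xi_n)\le V(g,\xi)$.

**Step 2:** a compact relaxation.

After translating $y$ and rescaling both observations, the atoms of $\nu$ lie in $\mathbb Z$. Let $p$ be the density of $x$, and let $p'$ be the density of the absolutely continuous part of $\nu$.

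Let $\mathbb K:=(U\times U)^{\mathbb Z}$, a compact metrizable space. A pair of policies amounts to a Borel map $\gamma:[0,1)\to\mathbb K$, namely $\gamma(s)=(u(s+n),v(s+n))_{n\in\mathbb Z}$. For a finite table $g\ge0$, and for $\kappa=(u_n,v_n)_n$ and $\kappa'=(u'_n,v'_n)_n$ in $\mathbb K$, set

$$L_g(s,\kappa):=\sum_{n,m}p(s+n)\,\nu(\{m-n\})\ g\big(u_n,v_m,\xi(s+n,m-n)\big),$$

$$Q_g(s,s',\kappa,\kappa'):=\sum_{n,m}p(s+n)\,p'(s'+m-s-n)\ g\big(u_n,v'_m,\xi(s+n,s'+m-s-n)\big).$$

These series converge in $L^1([0,1];C(\mathbb K))$ and in $L^1([0,1]^2;C(\mathbb K^2))$ respectively.

Let $\mathcal Y$ be the set of probability measures $\pi=\pi_s(\mathrm d\kappa)\,\mathrm ds$ on $[0,1]\times\mathbb K$ whose first marginal is Lebesgue measure. It is weakly compact. Define
$$\mathcal J_g(\pi):=\int L_g\,\mathrm d\pi+\int Q_g\,\mathrm d(\pi\otimes\pi).$$
For $\pi_s=\delta_{\gamma(s)}$, this is the cost of $\gamma$, which we also write $\mathcal J_g(\gamma)$.

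Continuous functions are dense in the two $L^1$ spaces above, and the first marginal of $\pi$ is fixed. So $\mathcal J_g$ is a uniform limit of continuous functions on $\mathcal Y$, and is continuous.

**Step 3:** the limit of the penalized problems.

Let $\lambda:=\lim_M V(j\wedge M,\xi)$. Clearly $\lambda\le V(j,\xi)$, and we may assume that $\lambda$ is finite.

With $j^0$ and $\chi$ as in § 2.4, we have $j\wedge M=j^0+M\chi$ for large $M$. Take a $1/M$-optimal policy for each of these tables, and let $\pi\in\mathcal Y$ be a limit point. By Step 2,
$$\mathcal J_\chi(\pi)=0,\qquad\mathcal J_{j^0}(\pi)\le\lambda.\tag{9}$$

**Step 4:** $V(j,\xi)\le\lambda$.

The functions $L_\chi$ and $Q_\chi$ are nonnegative, and continuous in $\kappa$ and $\kappa'$. By (9), $L_\chi(s,\cdot)$ vanishes on $\operatorname{supp}\pi_s$ for almost every $s$. Likewise, $Q_\chi(s,s',\cdot,\cdot)$ vanishes on $\operatorname{supp}\pi_s\times\operatorname{supp}\pi_{s'}$ for almost every $(s,s')$. Consequently, every policy such that $\gamma(s)\in\operatorname{supp}\pi_s$ almost everywhere is feasible.

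Choose a Borel map $\Gamma$ such that $\Gamma(s,\eta)$ has law $\pi_s$ when $\eta$ is uniform on $[0,1]$. Divide $[0,1)$ into $N$ equal intervals $\Delta_k$, draw independent uniform variables $\eta_k$, and set $\gamma(s):=\Gamma(s,\eta_k)$ on $\Delta_k$. By Fubini's theorem, $\gamma$ is almost surely feasible.

The values $\gamma(s)$ and $\gamma(s')$ are independent unless $s$ and $s'$ lie in the same interval. Averaging over the $\eta_k$ therefore gives
$$V(j,\xi)\le\mathbb E\big[\mathcal J_{j^0}(\gamma)\big]\le\mathcal J_{j^0}(\pi)+\sum_{k=1}^N\int_{\Delta_k\times\Delta_k}\|Q_{j^0}(s,s',\cdot,\cdot)\|_\infty\,\mathrm ds\,\mathrm ds'.$$
The last term is the integral of an integrable function over a set of measure $1/N$, so it tends to $0$. With (9) and Step 1, this proves (8). □

COROLLARY 3.1 *Suppose that $\nu$ is the sum of finitely many atoms and of an absolutely continuous measure.*

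*(a) If the atoms lie in an arithmetic progression, then (8) holds for every table and every $\xi$, under* **H₁** *and* **H₂**.

*(b) Otherwise, there are a table $j$ and a family $(\xi_t)$, obtained by moving one threshold on $x$, such that no nested scheme converges to $t\mapsto V(j,\xi_t)$.*

PROOF. Part (a) is Theorem 3.1.

In case (b), let $w_0$ and $w_2$ be the smallest and largest atoms. Some atom $w_1$ makes $(w_1-w_0)/(w_2-w_0)$ irrational. Affine changes of $x$ and $y$, including a reflection if necessary, send these three atoms to $0,\theta,1$ with $\theta\in(0,1/2)$ irrational.

Use $\xi_t$ from § 2.1 and the table of Corollary 2.1(a). Add one value to $\Xi$, with cost zero, for the event that $w$ is none of the three atoms. The law of the rescaled $x$ is still equivalent to Lebesgue measure, so the set of feasible $t$ is unchanged. Proposition 1.1 applies. □

One or two atoms always lie in an arithmetic progression. The three atoms of § 2.1 are therefore the fewest possible within this class of laws.

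## 4. Conclusion

For a noise made of finitely many atoms and a density, either penalization followed by discretization solves every instance of problem (1), or some one-parameter family defeats every nested scheme. Laws with a singular continuous part, or with infinitely many atoms, are only partly covered by our arguments. We end by comparing these results with earlier work.

**Discretization of information.** Carpentier, Chancelier and De Lara [5] use one limit, and Barty [1] uses two. Step 1 of Theorem 3.1 is the argument of [5]. Pennanen [15] allows infinite costs, with information given by a filtration. Saldi, Yüksel and Linder [16] allow non-nested information, with real-valued costs. Corollary 2.1 shows that these last two features cannot be combined in general.

**Existence of optimal policies.** The relaxation and purification in Theorem 3.1 follow ideas of Milgrom and Weber [11]. Gupta, Yüksel, Başar and Langbort [7] give sufficient conditions for the existence of optimal team policies. By Corollary 2.1(c), no condition that is Borel in the data can be both necessary and sufficient on our family. For Bayesian equilibria, Hellman and Levy [10] identified smoothness of the common knowledge relation as the property that governs existence. For finitely supported noise, the arithmetic progression in **H₃** plays the same role.

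**Computational complexity.** Papadimitriou and Tsitsiklis [14] prove NP-hardness of finite decentralized problems. Yin [18] proves that a decentralized decision problem for finite-state systems is undecidable, by a reduction from the word problem. Such results leave room for convergent schemes, since the halting problem itself is solved by one limit. Counting nested limits is the idea behind Hansen's solvability complexity index [8]. In that language, the index of problem (1) is infinite for towers of Borel maps.

**Analytic sets.** Non-Borel value functions have been known since Blackwell [4], and they motivate the framework of Bertsekas and Shreve [3]. In those examples, the data already contain a Borel set whose projection is not Borel. Here the data are a finite table, a Gaussian law, three atoms and two thresholds.

Non-Borel solvability problems also occur for conjugacy of ergodic transformations [6], for Baire measurable colourings [2] and for Borel colourings [17]. There an instance is an arbitrary transformation, subshift or graph.

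The closest idea is due to Harel [9], who showed that tilings and nondeterministic computations become $\Sigma^1_1$-complete once a recurrence condition is added. Step 5 of § 2.4 is an argument of his type. The fact that an irrational rotation has no measurable two-colouring, used in Lemma 2.2, is classical. The new point is that a finite table and two measurability constraints already provide the counters, the tests and the recurrence condition.
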